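# Asymptotic posterior normality without information continuity for analytic models with nonrandom designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theorems on posterior normality usually assume information growth, information continuity and a tail condition. Continuity can fail at every parameter value when information grows at very different rates in different directions. We consider independent observations with nonrandom covariates, whose log density is jointly analytic on a compact covariate set and a compact convex parameter set, and has an envelope with all moments. For these models the three conditions can be replaced by one that is necessary for consistent estimation: distinct parameters give mutually singular laws to the infinite sample. For any prior density and almost every parameter drawn from it, the posterior of an explicit nonlinear transformation tends to the standard normal in total variation, in probability. So does that of any given nonconstant analytic scalar function, standardized in the usual way. With $k$ parameters, Wilks' theorem and the delta method for that function hold outside a set of Hausdorff dimension at most $k-1$. No relation among the eigenvalues of the information is assumed. Examples show that no fixed smooth reparametrization can replace the transformation, that the dimension bound is sharp, and that the theorems fail for infinitely differentiable models and for sequential designs.

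*Keywords:* Analytic models; Likelihood ratio; Mixed rates; Multiparameter problems; Nonlinear regression; Posterior normality

## 1. Introduction

Normal approximations to posterior distributions were justified by Walker (1969) for i.i.d. samples, and by Heyde and Johnstone (1979), Chen (1985), Sweeting (1992) and Weng and Tsai (2008) for more general data. Weng and Tsai sort the hypotheses of this literature into three groups. The information must grow, it must be nearly constant around the maximum likelihood estimator (MLE), and the likelihood must be small elsewhere. One of their concerns is the case in which different parameters are learned at very different rates.

In that case the second hypothesis can fail in the simplest models. Suppose that $n_1$ normal observations have mean $\theta_1$ and $n_2$ have mean $\theta_2+\theta_1^2$. If $n_1\to\infty$ and $n_2/n_1^2\to\infty$, the posterior lies along a thin arc of a parabola, and no affine normalization makes it normal. It is therefore natural to ask how much of large sample theory survives when the information is arbitrarily unbalanced.

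We answer this question for independent observations from an analytic model on compact sets, with a moment condition and a nonrandom design. If the parameter can be estimated consistently at all, then at almost every parameter value the posterior is asymptotically normal in explicit curved coordinates. Likelihood ratio regions, and the usual intervals for an analytic scalar function, then have asymptotically correct posterior probability and coverage. The main step is to construct coordinates in which the loglikelihood is quadratic. Analyticity gives bounds on Jacobian minors that do not depend on the design. These bounds let us extend each poorly determined direction to a vector field along which the model changes slowly, and the coordinates are obtained by following these fields in turn.

Section 2 describes the model and the transformation. Section 3 constructs the coordinates and expands the likelihood. The two main theorems are in Section 4, and Section 5 relates them to earlier work. Section 6 gives examples showing that the transformation, the exceptional set and the main hypotheses cannot be dispensed with.

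## 2. The model

Let $Y_1,Y_2,\ldots$ be independent, where $Y_i$ has density $p(y,x_i,\theta)=\exp l(y,x_i,\theta)$ with respect to a $\sigma$-finite measure $\mu$. The design points $x_i$ are nonrandom elements of a compact Euclidean set $\mathcal X$. The parameter set $\Theta\subset\mathbb R^k$ is compact and convex, with nonempty interior. Put

$$d_t(\theta,\tilde\theta)^2=\sum_{i\le t}\int\big[p(y,x_i,\theta)^{1/2}-p(y,x_i,\tilde\theta)^{1/2}\big]^2\,d\mu(y).\tag{1}$$

Two conditions are imposed.

**(A1)** There are a complex neighborhood $\Omega$ of $\mathcal X\times\Theta$ and a finite measurable function $M\ge1$ such that $l(y,\cdot,\cdot)$ has a holomorphic extension to $\Omega$ that is measurable in $y$, real at real points, and bounded by $M(y)$. For every $n$, $\sup_{\mathcal X\times\Theta}\int M^np\,d\mu<\infty$.

**(A2)** $d_t(\theta,\tilde\theta)\to\infty$ whenever $\theta\ne\tilde\theta$.

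Condition (A1) does not involve the design. It holds for an exponential family whose natural parameter is analytic in $(x,\theta)$ and stays in the interior of the natural parameter space. This includes normal, binary and Poisson nonlinear regression. It also holds for analytic location-scale regression with Student or Cauchy errors, taking the error law as $\mu$. By Kakutani's (1948) theorem, (A2) says that the laws $P_\theta$ of the infinite sample are mutually singular. If it fails, two of them are equivalent and no estimator is consistent at both.

Let $\ell_t$ be the loglikelihood of $Y_1,\ldots,Y_t$, let $J_t(\theta)$ be the Fisher information, and let $\hat\theta_t$ be a measurable maximizer of $\ell_t$ over $\Theta$. Choose $B_t$ measurably with $B_t'B_t=J_t(\hat\theta_t)$, and define

$$Z_t(\theta)=(B_t')^{-1}\sum_{i\le t}\int\nabla l(y,x_i,\hat\theta_t)\,[l(y,x_i,\theta)-l(y,x_i,\hat\theta_t)]\,p(y,x_i,\hat\theta_t)\,d\mu(y).\tag{2}$$

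The linear part of $Z_t$ at $\hat\theta_t$ is the customary quantity $B_t(\theta-\hat\theta_t)$. When $Y_i\sim N(f(x_i,\theta),1)$, the sum in (2) is $\sum\nabla f(x_i,\hat\theta_t)[f(x_i,\theta)-f(x_i,\hat\theta_t)]$.

Next, let $g$ be a real function that is analytic near $\Theta$ and nonconstant on $\Theta$, such as a coordinate of $\theta$. Writing $D$ for the derivative, define

$$\sigma_t(\theta)^2=Dg(\theta)J_t(\theta)^{-1}Dg(\theta)',\qquad Z_t^g(\theta)=\frac{g(\theta)-g(\hat\theta_t)}{\sigma_t(\hat\theta_t)}.\tag{3}$$

Set $Z_t$ or $Z_t^g$ equal to zero when its formula is undefined. The posterior under a prior density $\xi$ is denoted by $P_\xi^t$, the true parameter by $\theta_0$, and the standard $k$-variate normal law by $\Phi_k$.

## 3. Preliminary results

In this section and the next, (A1) and (A2) are assumed and $g$ is fixed. Positive constants $c,C$ do not depend on $t$, and $a\asymp b$ means $cb\le a\le Cb$.

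For a function $f$ of $y$, put $\|f\|_*=\sup|f|/M$. For finitely supported sequences $f=(f_i)$ of such functions, put

$$\|f\|_*^2=\sum\|f_i\|_*^2,\qquad \langle f,\tilde f\rangle_\theta=\sum\operatorname{Cov}_\theta[f_i(Y_i),\tilde f_i(Y_i)],\qquad \nu(f)=\sum[f_i(Y_i)-E_{\theta_0}f_i(Y_i)],$$

and $|f|^2=\langle f,f\rangle_{\theta_0}$. The Marcinkiewicz–Zygmund inequality and differentiation along a segment give, respectively,

$$E_{\theta_0}|\nu(f)|^n\le C_n\|f\|_*^n,\qquad |\langle f,\tilde f\rangle_\theta-\langle f,\tilde f\rangle_{\theta_0}|\le C\|\theta-\theta_0\|\,\|f\|_*\|\tilde f\|_*.\tag{4}$$

In particular $|f|\le C\|f\|_*$. Let $L_t(\theta)=(l(\cdot,x_i,\theta))_{i\le t}$, so that $J_t(\theta)=\langle DL_t(\theta),DL_t(\theta)\rangle_\theta$. We first compare the model with a regression having finitely many responses.

**Lemma 3.1.** *After a $\mu$-null set is discarded, there are an analytic function $\eta$ and a function $b$, with values in some $\mathbb R^q$, such that near $\mathcal X\times\Theta^2$*

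$$l(y,x,\theta)-l(y,x,\tilde\theta)=b(y,x,\theta,\tilde\theta)'[\eta(x,\theta)-\eta(x,\tilde\theta)].\tag{5}$$

*Here $b(y,\cdot)$ is smooth, vanishes outside a fixed compact set, and its derivatives of each order, including zero, are $O(M(y))$. With $F_t(\theta)=(\eta(x_i,\theta))_{i\le t}$, uniformly on $\Theta$,*

$$\begin{aligned}d_t(\theta,\tilde\theta)&\asymp\|F_t(\theta)-F_t(\tilde\theta)\|\asymp\|L_t(\theta)-L_t(\tilde\theta)\|_*,\\ \|J_t^{1/2}v\|&\asymp\|DF_tv\|\asymp\|DL_tv\|_*.\end{aligned}\tag{6}$$

*These relations also hold uniformly for single observations.*

**Proof.** Let $f(y,\cdot)$ be the left side of (5). Call $A$ admissible if $\mu(A)<\infty$ and $M$ is bounded on $A$, and put $f_A=\int_Af\,d\mu$. Fix a point of $\mathcal X\times\Theta^2$. The ring of holomorphic germs there is Noetherian, so the ideal generated by all the $f_A$ is generated by finitely many $f_{A_j}$.

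Let $\mathcal H$ consist of the square integrable holomorphic functions on a small ball about the point whose germs lie in this ideal. By Krull's intersection theorem, membership is determined by linear conditions on finite jets. Hence $\mathcal H$ is a Hilbert space. For each large $n$, consider the tuples $(h,b_1,b_2,\ldots)$ with $h\in\mathcal H$, with the $b_j$ holomorphic and square integrable on the ball of radius $1/n$, and with $h=\sum b_jf_{A_j}$ there. These form Hilbert spaces whose projections cover $\mathcal H$. By the Baire and open mapping theorems one projection is onto, so it has a bounded linear right inverse.

Now $f(y,\cdot)\in\mathcal H$ for almost every $y$, because all its admissible integrals lie in $\mathcal H$. Its norm is $O(M(y))$. Apply the right inverse, use Cauchy's estimates, take real parts, and patch with a finite partition of unity. This gives (5) with $\eta_j=\int_{A_j}l\,d\mu$.

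For one observation, (5) bounds $\|f\|_*$ by a multiple of $\|\eta(x,\theta)-\eta(x,\tilde\theta)\|$. The latter is at most a multiple of the Hellinger distance, since $p$ is bounded below on each $A_j$. The squared Hellinger distance is at most $\int f^2[p(y,x,\theta)+p(y,x,\tilde\theta)]\,d\mu\le C\|f\|_*^2$. This proves the first line of (6). The second follows in the same way from $Dl=b(y,x,\theta,\theta)'D\eta$. □

Let $h(x,\theta)$ be analytic, with $x$ ranging over a compact Euclidean set $K$. An *$h$-vector* is a function $H(\theta)=(c_ih(x_i,\theta))_{i\le n}$, where $n$, the real numbers $c_i$ and the points $x_i\in K$ are arbitrary. Finitely many functions $h$ can be treated as one by taking the disjoint union of their sets $K$.

**Lemma 3.2.** *Let $h$ be analytic near $K\times\{\theta_0\}$. For every sufficiently small closed ball $V$ centered at $\theta_0$, there are a compact set $\tilde K$ and a function $\tilde h$, analytic near $\tilde K\times V$, with the following properties. No $\tilde h(\tilde x,\cdot)$, $\tilde x\in\tilde K$, vanishes identically on $V$. On $V$, every $h$-vector is an $\tilde h$-vector, apart from zero coordinates.*

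**Proof.** By compactness it suffices to work near one point $x_0\in K$. The germs $\partial_\theta^\alpha h(\cdot,\theta_0)$ at $x_0$ generate an ideal. Choose generators $a=(a_1,\ldots,a_r)$ among them. By Krull's theorem, $h=\sum a_j(x)b_j(x,\theta)$ near $(x_0,\theta_0)$, with $b_j$ analytic. Put $\tilde h(x,v,\theta)=\sum v_jb_j(x,\theta)$. Let $\tilde K$ be the closure of the set of pairs $(x,a(x)/\|a(x)\|)$ with $x\in K$ near $x_0$ and $a(x)\neq0$. On $\tilde K$ we have $\|v\|=1$, and by continuity each $v_j$ is a $\theta$-derivative of $\tilde h$ at $\theta_0$. □

**Lemma 3.3.** *Let $V$ be as in Lemma 3.2 and write $\bar H=\sup_V\|H\|$. The following hold with constants common to all $h$-vectors.*

(a) *$\sup_V\|DH\|\le C\bar H$.*

(b) *For each $d>k-1$ there is $\beta>0$ such that, if $\bar H>0$ and $0<\tau<1$, the set $\{\theta\in V:\|H(\theta)\|\le\tau\bar H\}$ has a cover satisfying $\sum(\operatorname{diam})^d\le C\tau^\beta$.*

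**Proof.** Write $H$ as an $\tilde h$-vector and normalize so that $\sum c_i^2=1$. Its derivatives of each order are then uniformly bounded. By compactness $\int_V\tilde h^2\,d\theta\ge c$, so $\bar H\asymp1$. This gives (a). Compactness also gives an $n$ with $\sum_{|\alpha|\le n}(\partial^\alpha_\theta\tilde h)^2\ge c$ on $\tilde K\times V$. Hence $\max_{|\alpha|\le n}\|\partial^\alpha H\|\ge c$ on $V$.

For (b) it suffices to cover $\{\|H\|\le\tau\}$ for small $\tau$. Fix $0<\gamma<1$. Each point of this set lies in one of finitely many sets

$$\{\|\partial^\alpha H\|\le r,\ \|\partial_j\partial^\alpha H\|>r^\gamma\},\qquad r=\tau^{\gamma^{|\alpha|}},\quad|\alpha|<n.$$

Fix one of these and divide $V$ by cubes of side $cr^\gamma$. If a cube meets the set, there is a unit vector $e$ such that $\partial_j(e'\partial^\alpha H)\ge r^\gamma/2$ on the part of $V$ in that cube. Divide the cube into columns of width $r$ parallel to the $j$th axis. By the mean value theorem, the set meets each column in a piece of diameter $O(r^{1-\gamma})$. There are $O(r^{-(k-1)-\gamma})$ columns in all. Now choose $\gamma$ so that $d(1-\gamma)>k-1+\gamma$. □

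The next lemma is needed only to locate the global maximizer.

**Lemma 3.4.** *$d_t(\hat\theta_t,\theta_0)$ is bounded in $P_{\theta_0}$-probability.*

**Proof.** For $h$ analytic near a product of compact sets, let $\mathcal S(h)$ be the supremum over $h$-vectors of $\sum_i\sup_\theta H_i^2/\|H\|^2$, with $0/0=0$. We show that $\mathcal S(h)<\infty$ by induction on $k$, the case $k=0$ being trivial.

The quantity $\mathcal S$ is subadditive when either compact set is written as a finite union. It remains finite when $h$ is multiplied by a function bounded away from zero and infinity in absolute value. So by Lemma 3.2, compactness and the Weierstrass preparation theorem, we may assume after a linear change of $\theta$ that $h=\sum_{j\le n}a_j(x,\theta_1,\ldots,\theta_{k-1})\theta_k^j$.

Then $H(\theta)$ lies in the column span of the matrix $(c_ia_j(x_i,\cdot))$. Choose columns forming a basis, with maximal minors $\Delta_I$. By the Cauchy–Binet formula, the projection onto the span has $i$th diagonal entry $\sum_{I\ni i}\Delta_I^2/\sum_I\Delta_I^2$, and this bounds $H_i^2/\|H\|^2$. For each of the finitely many choices of columns, $(\Delta_I)$ is a vector of the same kind in $k-1$ parameters. Summing over $i$ completes the induction.

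The functions $ch(\cdot,\theta)$ form a VC subgraph class, since they are definable in the o-minimal structure of restricted analytic functions (Denef and van den Dries, 1988; Laskowski, 1992). Any subclass therefore has $L^2$ covering numbers at most $(C/\delta)^C$ at radius $\delta$ times the norm of its envelope, for every finite measure (van der Vaart and Wellner, 1996, Theorem 2.6.7). Take $H_i=h(x_i,\cdot)$ and the envelope $e_i=\sup_\theta|H_i|/\|H\|$. For independent centered $\varepsilon_i$, symmetrization and Dudley's bound yield

$$E\sup_\theta\frac{|\sum\varepsilon_iH_i|}{\|H\|}\le CE\Big(\sum e_i^2\varepsilon_i^2\Big)^{1/2}\le C\max_i(E\varepsilon_i^2)^{1/2}.\tag{7}$$

In (5), put $\tilde\theta=\theta_0$ and write $b$ as a Fourier integral in $\theta$. Its transform is $O(M(y)(1+\|\omega\|)^{-k-1})$. Apply (7) at each frequency $\omega$, with $h=\eta_j(x,\theta)-\eta_j(x,\theta_0)$, and integrate. By (6),

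$$E_{\theta_0}\sup_\theta\frac{|\nu(L_t(\theta)-L_t(\theta_0))|}{d_t(\theta,\theta_0)}\le C.$$

Finally, $d_t(\hat\theta_t,\theta_0)^2\le\nu(L_t(\hat\theta_t)-L_t(\theta_0))$, because Kullback–Leibler divergence dominates squared Hellinger distance. □

We turn to the vector fields. For $\Lambda>0$, let $X$ be the matrix obtained by placing $\Lambda^{1/2}I_k$ above $DF_t$. Three vectors of minors will be used:

- $\Delta_{a,t}$ consists of the $a\times a$ minors of $DF_t$, with $\Delta_{0,t}=1$;
- $\Gamma_{t,\Lambda}$ consists of the $k\times k$ minors of $X$;
- $\Gamma^g_{t,\Lambda}$ consists of the determinants formed from $Dg$ and $k-1$ rows of $X$.

All are $h$-vectors for a single $h$ that does not depend on $t$ or $\Lambda$. Fix a ball $V$ in the interior of $\Theta$ on which Lemma 3.3 applies to this $h$. Say that $\theta\in V$ is *$\tau$-good* for $H$ if $\|H(\theta)\|\ge\tau\bar H$.

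**Lemma 3.5.** *Let $\theta_0$ be $\tau$-good for $\Gamma_{t,\Lambda}$ and $\Gamma^g_{t,\Lambda}$, where $0<\tau\le1$. Let $Q$ be the orthogonal projection onto the span of the eigenvectors of $(DF_t'DF_t)(\theta_0)$ with eigenvalues at most $\Lambda$. On $V\cap\{\|\theta-\theta_0\|\le c\tau\}$ there is a smooth matrix function $T$ with $T(\theta_0)=Q$, $\|T\|\le2$ and $\|DL_tT\|_*\le C\Lambda^{1/2}$, whose Lipschitz constants satisfy*

$$\operatorname{Lip}(T)\le \frac C\tau,\qquad\operatorname{Lip}(DL_tT)\le \frac{C\Lambda^{1/2}}\tau,\qquad\operatorname{Lip}(Dg\,T)\le \frac{C\Lambda^{1/2}}{\tau^{2}}[Dg(X'X)^{-1}Dg']^{1/2}(\theta_0).$$

*The constants do not depend on $\theta_0$, $\tau$ or $\Lambda$.*

**Proof.** Drop the subscripts on $\Gamma$. By Lemma 3.3(a), $\|\Gamma\|\ge\|\Gamma(\theta_0)\|/2$ on the stated set, and there

$$\operatorname{Lip}(\Gamma/\|\Gamma\|)\le C/\tau,\qquad\|\Gamma^g\|/\|\Gamma\|+\tau\operatorname{Lip}(\Gamma^g/\|\Gamma\|)\le C\tau^{-1}\|\Gamma^g(\theta_0)\|/\|\Gamma(\theta_0)\|.$$

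For row vectors $r,\tilde r$, the Cauchy–Binet formula gives

$$r(X'X)^{-1}\tilde r'=\|\Gamma\|^{-2}\sum_{|I|=k-1}\det(r;X_I)\det(\tilde r;X_I),$$

where $X_I$ consists of the rows indexed by $I$. Define $W_{iI}=\det(X_i;X_I)/\|\Gamma\|$. Then $W$ is the image of $\Gamma/\|\Gamma\|$ under a linear map of norm $k^{1/2}$, in the Frobenius norm. Moreover,

$$X(X'X)^{-1}X'=WW',\qquad Dg(X'X)^{-1}X'=\frac{(\Gamma^g)'W'}{\|\Gamma\|},\qquad Dg(X'X)^{-1}Dg'=\frac{\|\Gamma^g\|^2}{\|\Gamma\|^2}.$$

Put $A=\Lambda(X'X)^{-1}$. The first $k$ columns of the projection $WW'$ consist of $A$ and $\Lambda^{-1/2}DF_tA$. The first $k$ entries of the second expression form $\Lambda^{-1/2}Dg\,A$. Take $T(\theta)=A(\theta)A(\theta_0)^{-1}Q$, and note that $\|A(\theta_0)^{-1}Q\|\le2$. This proves the assertions with $F_t$ in place of $L_t$. They pass to $L_t$ through $Dl=b'D\eta$. □

Let $\lambda_1(t,\theta)\ge\cdots\ge\lambda_k(t,\theta)$ be the eigenvalues of $J_t(\theta)$. From now on write $\lambda_a=\lambda_a(t,\theta_0)$, $J=J_t(\theta_0)$, $\sigma_t=\sigma_t(\theta_0)$ and $\epsilon=1/(100k)$. The point of the next lemma is that the losses in the $a$th direction are small powers of $\lambda_a$, however large $\lambda_1$ may be.

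**Lemma 3.6.** *There is a set $\mathcal E\supset\partial\Theta$ of Hausdorff dimension at most $k-1$ such that the following hold for $\theta_0\in\Theta\setminus\mathcal E$. First, $Dg(\theta_0)\neq0$ and $\lambda_k\to\infty$. Second, for large $t$ and each $a$, there are a time $s\ge t$ and a smooth matrix function $T_a$ on $\{\|\theta-\theta_0\|\le\lambda_a^{-\epsilon}\}$ such that $Q_a=T_a(\theta_0)$ is an orthogonal projection of rank at least $k-a+1$, and*

$$\|T_a\|\le2,\quad\operatorname{Lip}(T_a)\le\lambda_a^\epsilon,\quad\|J^{1/2}Q_a\|+\operatorname{Lip}(DL_sT_a)+\sigma_t^{-1}\operatorname{Lip}(Dg\,T_a)\le\lambda_a^{1/2+\epsilon}.\tag{8}$$

*The pair $(s,T_a)$ depends on $t$ only through an integer $m$ for which $\lambda_a=2^{m+o(m)}$.*

**Proof.** The interiors of countably many balls $V$ cover the interior of $\Theta$, so we may work inside one of them. Put $\bar\lambda_a(t)=(\bar\Delta_{a,t}/\bar\Delta_{a-1,t})^2$, or zero if $\bar\Delta_{a,t}=0$. By (6), $\|\Delta_{a,t}(\theta)\|^2\asymp\prod_{j\le a}\lambda_j(t,\theta)$. So at a point that is $\tau$-good for $\Delta_{a-1,t}$ and $\Delta_{a,t}$,

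$$c\tau^2\bar\lambda_a(t)\le\lambda_a(t,\theta)\le C\tau^{-2}\bar\lambda_a(t).\tag{9}$$

We claim that $\bar\lambda_a(t)\to\infty$. Suppose it is bounded along a subsequence. By Lemma 3.3(b) with $d=k$, there is a fixed $\tau$ such that any four $h$-vectors have a common $\tau$-good point in the concentric half of $V$. Choose a large constant $\Lambda$, and then such a point $\theta_t$ for $\Delta_{a-1,t},\Delta_{a,t},\Gamma_{t,\Lambda},\Gamma^g_{t,\Lambda}$. By (9), the projection $Q$ of Lemma 3.5 at $\theta_t$ is nonzero. Take a unit vector $v$ in its range and follow the field $T(\theta)v$ from $\theta_t$ for a small fixed time. The endpoint $\tilde\theta_t$ satisfies $\|\tilde\theta_t-\theta_t\|\ge c$ and, by (6), $d_t(\theta_t,\tilde\theta_t)\le C$. Since $d_t$ increases with $t$, a limit point of these pairs contradicts (A2).

For large $m$, let $s(a,m)$ be the last time at which $\bar\lambda_a\le2^m$. Attach to $m$ the following vectors, for $a=1,\ldots,k$:

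- $\Delta_{a-1}$ and $\Delta_a$ at the times $s(a,m)$ and $s(a,m-1)+1$;
- $\Gamma$ and $\Gamma^g$ at time $s(a,m)$, with $\Lambda=2^{(1+\epsilon)m}$.

For $\delta>0$, consider the points that, for infinitely many $m$, fail to be $2^{-\delta m}$-good for one of these $6k$ vectors. By Lemma 3.3(b) and $\sum_m2^{-\beta\delta m}<\infty$, they have zero $d$-dimensional Hausdorff measure for every $d>k-1$. Put them in $\mathcal E$, for all rational $\delta>0$. Any remaining $\theta_0$ is $2^{-o(m)}$-good for all the vectors attached to $m$. Since $\bar\Gamma^g>0$, this implies $Dg(\theta_0)\ne0$.

Given $t$ and $a$, let $m$ be the least integer with $s=s(a,m)\ge t$. Then $s(a,m-1)+1\le t\le s$. Eigenvalues increase with time, so (9) gives $\lambda_a=2^{m+o(m)}$ and $\lambda_a(s,\theta_0)=2^{m+o(m)}$. Apply Lemma 3.5 at time $s$, with $\Lambda=2^{(1+\epsilon)m}$ and $\tau=2^{-o(m)}$. The rank assertion holds because $\lambda_a(s,\theta_0)=o(\Lambda)$. The bounds (8) follow because $\Lambda^{1/2}\tau^{-2}=\lambda_a^{1/2+\epsilon/2+o(1)}$ and $X'X\ge cJ$ at $\theta_0$. □

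Define $N(w)=\|J^{2/5}w\|$ and $U_t=\{w:N(w)\le1\}$. These ellipsoids shrink to the origin, but more slowly than the standard errors in every direction.

**Proposition 3.1.** *Let $\theta_0\notin\mathcal E$. For large $t$ there is a smooth nonrandom injection $\Psi=\Psi_t$ of $U_t$ into the interior of $\Theta$, with $\Psi(0)=\theta_0$, such that uniformly in $w\in U_t$ and $v\in\mathbb R^k$:*

(a) *$D\Psi(w)=I_k+o(1)$;*

(b) *$R(w)=L_t(\Psi(w))-L_t(\theta_0)-DL_t(\theta_0)w$ satisfies $\|R(w)\|_*=o(1)$ and $\|DR(w)v\|_*=o(\|J^{1/2}v\|)$;*

(c) *$D(g\circ\Psi)(w)v=Dg(\theta_0)v+o(\sigma_t\|J^{1/2}v\|)$.*

**Proof.** Starting from $e_k=w$, define $w_a=Q_ae_a$ and $e_{a-1}=e_a-w_a$. Each $w_a$ is linear in $w$, and $w=\sum w_a$ because $Q_1=I_k$. Put $\mu_a=\lambda_a^{2/5}$ and $\beta_a=N(e_a)+\mu_a\|e_a\|$, so that $\beta_k\le2N(w)$.

For $u$ in the range of $Q_a$, Jensen's inequality and (8) give $N(u)\le\|J^{1/2}u\|^{4/5}\|u\|^{1/5}\le\mu_a\lambda_a^\epsilon\|u\|$. Hence $N(e_{a-1})\le2\lambda_a^\epsilon\beta_a$. We next bound $\mu_{a-1}\|e_{a-1}\|$ for $a\ge2$. If $\mu_{a-1}\le2\mu_a\lambda_a^\epsilon$, it is at most $2\lambda_a^\epsilon\beta_a$. Otherwise suppose $e_{a-1}\neq0$. This vector is orthogonal to the range of $Q_a$, and together they span at least $k-a+2$ dimensions. So there is a unit vector $u+\alpha e_{a-1}$, with $u$ in that range, for which

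$$\mu_{a-1}\le N(u+\alpha e_{a-1})\le\tfrac12\mu_{a-1}+N(e_{a-1})/\|e_{a-1}\|.$$

In either case $\beta_{a-1}\le6\lambda_a^\epsilon\beta_a$. Thus $\beta_a\le C\lambda_a^{(k-1)\epsilon}N(w)$, and for large $t$

$$\|w_a\|\le\min\{\|w\|,\ r_aN(w)\},\qquad r_a=\lambda_a^{-0.39}.\tag{10}$$

Now solve $\dot\gamma_a=T_a(\gamma_a)w_a$ on $[0,1]$ for $a=1,\ldots,k$ in turn, with $\gamma_1(0)=\theta_0$ and $\gamma_a(0)=\gamma_{a-1}(1)$. Since $r_1\le\cdots\le r_k$, we have $\|\gamma_a-\theta_0\|\le2kr_a$, so each path stays in the domain of its field. Define $\Psi(w)=\gamma_k(1)$.

The derivative $\zeta_a$ of $\gamma_a$ with respect to $w$, in the direction $v=\sum v_a$, satisfies

$$\dot\zeta_a=DT_a(\gamma_a)[\zeta_a]w_a+T_a(\gamma_a)v_a.$$

Since $\lambda_a^\epsilon r_a\to0$, Gronwall's inequality gives $\|\zeta_a\|\le C\sum_{j\le a}\|v_j\|\le C\min\{\|v\|,r_aN(v)\}$. It follows that $\dot\zeta_a=v_a+o(\|v\|)$. This proves (a), and injectivity follows because $U_t$ is convex. Next,

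$$R(w)=\sum_a\int_0^1[(DL_tT_a)(\gamma_a(u))-(DL_tT_a)(\theta_0)]\,w_a\,du.\tag{11}$$

The $a$th term has norm at most $C\lambda_a^{1/2+\epsilon}r_a^2\le C\lambda_a^{-0.27}$. Its derivative in the direction $v$ has norm at most

$$C\lambda_a^{1/2+\epsilon}r_a(\sup\|\zeta_a\|+\|v_a\|)\le C\lambda_a^{-0.27}N(v).$$

As $N(v)\le\|J^{1/2}v\|$, this proves (b). The same calculation with $g$ in place of $L_t$ proves (c). □

Put $\Xi(w)=D(L_t\circ\Psi)(w)J^{-1/2}$. By (4), (6) and part (b),

$$\langle\Xi(w),\Xi(\tilde w)\rangle_\theta=I_k+o(1)\quad\text{uniformly in }w,\tilde w\in U_t,\ \theta\in\Psi(U_t).\tag{12}$$

It remains to control the noise. Call a set of finitely supported sequences *small* if, for some $n$, it can be covered by $O(\delta^{-n})$ balls of $\|\cdot\|_*$-radius $\delta$, for $0<\delta\le1$.

**Lemma 3.7.** *If $\mathcal A$ is small, there is an almost surely finite $C^*$ with $|\nu(f)|\le C^*\|f\|_*^{9/10}$ for all $f\in\mathcal A$.*

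**Proof.** Take $2^{-j}$-nets $\mathcal A_j$ containing $0$ and having $O(2^{jn})$ points. By (4) with a high moment and the Borel–Cantelli lemma, almost surely $|\nu(f-\tilde f)|\le C^*2^{j/10}\|f-\tilde f\|_*$ for all $j$ and all $f,\tilde f\in\mathcal A_j\cup\mathcal A_{j+1}$. For a fixed $f$ with nearest points $f_j\in\mathcal A_j$, we have $\nu(f_j)\to\nu(f)$ almost surely. Telescoping from the level at which $2^{-j}\asymp\|f\|_*$ gives the bound for $f$. Apply this to a countable set that is dense among the members of $\mathcal A$ of each given length. On sequences of a given length $\nu$ is continuous, so the bound extends to $\mathcal A$. □

Write $S_t=J^{-1/2}\nabla\ell_t(\theta_0)$, $\bar w_t=J^{-1/2}S_t$ and $z(w)=J^{1/2}(w-\bar w_t)$.

**Proposition 3.2.** *Let $\theta_0\notin\mathcal E$. Then $P_{\theta_0}$-almost surely $N(\bar w_t)\to0$ and, uniformly in $w\in U_t$,*

$$\ell_t(\Psi(w))=\ell_t(\theta_0)+\tfrac12\|S_t\|^2-\tfrac12\|z(w)+o(1)\|^2+o(1).\tag{13}$$

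**Proof.** Derivatives and information matrices without an argument are evaluated at $\theta_0$, and all times are large. By Lemma 3.1, $\|f\|_*\asymp|f|$ whenever each $f_i$ is a linear combination of the scores of $Y_i$.

Consider the sequences $DL_tJ_t^{-1}v$ with $\|v\|\le1$. For $s<t$,

$$|DL_tJ_t^{-1}v-DL_sJ_s^{-1}v|^2=v'(J_s^{-1}-J_t^{-1})v\le\operatorname{tr}J_s^{-1}-\operatorname{tr}J_t^{-1}.$$

So these sequences form a small set. Taking $v$ to be the $a$th unit eigenvector of $J$, Lemma 3.7 gives $|v'\bar w_t|\le CC^*\lambda_a^{-9/20}$. Hence $N(\bar w_t)\to0$.

Let $u=DL_tw+R(w)$. Since $E_{\theta_0}e^{u_i}=1$, Taylor's theorem and (A1) give $E_{\theta_0}u_i=-\frac12\operatorname{Var}_{\theta_0}u_i+O(\|u_i\|_*^3)$. By (8) and (10), the sum of the cubed norms of the coordinates of $DL_tw_a$ is at most $C\lambda_a^{1+2\epsilon}r_a^3\to0$. Since also $\|R\|_*\to0$,

$$\ell_t(\Psi(w))-\ell_t(\theta_0)=\nu(u)-\tfrac12|u|^2+o(1).$$

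For a sequence $f$, let $f^t$ be its truncation after $t$ terms. Put $\Pi_tf=f^t-DL_t\beta$, where $\beta$ minimizes $|f^t-DL_t\beta|$. Then $u=DL_t(w+\beta)+\Pi_tR$ is an orthogonal decomposition in which $\|J^{1/2}\beta\|$ and $|\Pi_tR|$ are at most $|R|=o(1)$. Completing the square gives (13), provided that $\sup_w|\nu(\Pi_tR(w))|\to0$.

To prove this, note that the $\Pi_t$ are orthogonal projections onto increasing subspaces, for the semi-inner product $\langle\cdot,\cdot\rangle_{\theta_0}$. Each coordinate of $\Pi_tf-f^t$ is a combination of scores. Hence $\|\Pi_tf\|_*\le C\|f\|_*$ and, for $s<t$,

$$\|\Pi_tf-\Pi_sf\|_*^2\le C[\phi(t)-\phi(s)],\qquad\phi(t)=\|f^t\|_*^2+|\Pi_tf|^2\le C\|f\|_*^2.\tag{14}$$

For each large $m$, let $\mathcal A_m$ consist of the sequences

$$\Pi_t\{[(DL_sT_a)(\theta)-(DL_sT_a)(\theta_0)]v\},\qquad\|\theta-\theta_0\|\le2^{-0.38m},\quad\|v\|\le2^{-0.38m},$$

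where $(s,T_a)$ is any of the at most $k$ pairs attached to $m$ in Lemma 3.6, and $t\le s$. By (8), their norms are at most $2^{-m/5}$, and they are $2^m$-Lipschitz in $(\theta,v)$. To cover $\bigcup_m\mathcal A_m$ at radius $\delta$, only the values $m\le5\log_2(1/\delta)$ need attention. By (14), each of these requires a number of balls polynomial in $1/\delta$. So the union is small, and $\sup_{\mathcal A_m}|\nu|\to0$ almost surely. By (11), $\Pi_tR(w)$ is a sum of $k$ averages of members of sets $\mathcal A_m$ with $m\to\infty$. □

## 4. Main results

To use (13) we must show that the MLE and the posterior lie in $\Psi(U_t)$. Choose $\kappa>0$ so that the information in any one observation is at most $\kappa I_k$. Let $\rho_t$ be the distance on $\Theta$ obtained by giving a path $\gamma$ the length

$$\int\|(J_t(\gamma)+\kappa I_k)^{2/5}\dot\gamma\|.$$

For fixed $t$ it is equivalent to Euclidean distance. Denote its closed balls by $O_t(\theta,r)$. Since $J_{t+1}+\kappa I_k\le2(J_t+\kappa I_k)$ and the power $4/5$ is operator monotone, $\rho_{t+1}\le2\rho_t$.

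**Lemma 4.1.** (a) *If $\theta_0\notin\mathcal E$, then $\rho_t(\theta_0,\Psi(w))=N(w)+o(1)$ uniformly on $U_t$, and $O_t(\theta_0,1/2)\subset\Psi(U_t)$ for large $t$.*

(b) *If $\theta_0\notin\mathcal E$, then with probability tending to one $\hat\theta_t=\Psi(\hat w_t)$ for some $\hat w_t\in U_t$, and $z(\hat w_t)\to0$ in probability.*

(c) *For almost every $\theta_0$, the posterior probability of $\Psi(U_t)$ under the uniform prior tends to one $P_{\theta_0}$-almost surely.*

**Proof.** For positive definite $A,B$ and any matrix $E$, the three lines theorem gives the Heinz inequality

$$\|A^{4/5}EB^{-4/5}\|\le\|E\|^{1/5}\|AEB^{-1}\|^{4/5}.$$

Take $A=(J_t(\Psi(w))+\kappa I_k)^{1/2}$, $B=J^{1/2}$ and $E=D\Psi(w)$. By Proposition 3.1(a) and (12), the singular values of $E$ and $AEB^{-1}$ tend to one. Applying the inequality to $(A,E,B)$ and $(B,E^{-1},A)$ shows that the $\rho_t$-length of the image of a path is $1+o(1)$ times its $N$-length. A path from $\theta_0$ that leaves $\Psi(U_t)$ therefore has length at least $1-o(1)$. This proves (a).

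Now consider (b). Fix $r>0$. By (6) and Proposition 3.1(b), $d_t(\Psi(w),\theta_0)\ge c\lambda_k^{1/10}N(w)-o(1)$. Hence there is $n$ such that, for $s\ge n$, the conditions $\rho_s(\theta,\theta_0)\le1/4$ and $d_s(\theta,\theta_0)\le r$ imply $\rho_s(\theta,\theta_0)\le1/8$, and so $\rho_{s+1}(\theta,\theta_0)\le1/4$.

By (A2), the compact sets $\{d_t(\cdot,\theta_0)\le r\}$ decrease to $\{\theta_0\}$. For large $t$ they therefore lie in $O_n(\theta_0,1/4)$, and by induction on $s$ in $O_t(\theta_0,1/4)$. Lemma 3.4 now places $\hat\theta_t$ in $\Psi(U_t)$ with probability tending to one. Comparing $\hat w_t$ with $\bar w_t$ in (13) gives $z(\hat w_t)\to0$.

For (c), call $\theta$ *stable at time $t$* if every maximizer of $\ell_t$ over $O_t(\theta,1/2)$ is at $\rho_t$-distance less than $1/20$ from $\theta$. This is a measurable condition, since it compares the maxima over a closed annulus and a closed ball, both of which are upper semicontinuous in $(\theta,\ell_t)$. By (a) and Proposition 3.2, each $\theta_0\notin\mathcal E$ is $P_{\theta_0}$-almost surely stable at all large times.

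Suppose that $\theta$ and $\theta_0$ are stable at time $t$ and $\rho_t(\theta,\theta_0)\le1/4$. A maximizer for either ball lies in both balls, so the two maxima agree and there is a common maximizer. Thus $\rho_t(\theta,\theta_0)\le1/10$, and again $\rho_{t+1}(\theta,\theta_0)\le1/4$.

Draw $\vartheta$ uniformly from $\Theta$, and the data from $P_\vartheta$. By (b), $\hat\theta_t\to\vartheta$ in probability, so $\vartheta$ is almost surely a function of the infinite sample. Let $A_n$ be the event that $\vartheta$ is stable at all times $t\ge n$. By Lévy's martingale theorem, $P(A_n\mid Y_1,\ldots,Y_t)\to1_{A_n}$ almost surely. For the same reason, the posterior probability of every neighborhood of $\vartheta$ tends to one.

Almost surely some $A_n$ occurs. The set of $\theta\in O_n(\vartheta,1/4)$ that are stable at times $n,\ldots,t$ then has posterior probability tending to one. By the preceding induction step, this set lies in $O_t(\vartheta,1/4)$. Fubini's theorem and (a) give (c). □

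**Theorem 4.1.** *In the model of Section 2, suppose that* (A1) *and* (A2) *hold, and let $g$ be analytic near $\Theta$ and nonconstant on $\Theta$. There is a set $\mathcal E$ of Hausdorff dimension at most $k-1$, depending on the model, the design and $g$, such that for $\theta_0\in\Theta\setminus\mathcal E$ we have $\lambda_{\min}(J_t(\theta_0))\to\infty$ and, under $P_{\theta_0}$,*

$$2[\ell_t(\hat\theta_t)-\ell_t(\theta_0)]\Rightarrow\chi_k^2,\qquad\frac{g(\hat\theta_t)-g(\theta_0)}{\sigma_t(\hat\theta_t)}\Rightarrow\Phi_1.$$

**Proof.** Information growth is part of Lemma 3.6. The vector $S_t$ has identity covariance, and the third absolute moments of its summands add to $O(\lambda_k^{-1/2})$. So $S_t\Rightarrow\Phi_k$ by Lyapunov's theorem. By (13) and Lemma 4.1(b), the likelihood ratio statistic is $\|S_t\|^2+o_p(1)$.

Define the nonrandom unit vector $e_t=J^{-1/2}Dg(\theta_0)'/\sigma_t$. Proposition 3.1(c) says that

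$$D(g\circ\Psi)(w)J^{-1/2}=\sigma_t[e_t'+o(1)]\quad\text{uniformly on }U_t.\tag{15}$$

Since $J^{1/2}\hat w_t=S_t+o_p(1)$, it follows that $g(\hat\theta_t)-g(\theta_0)=\sigma_t[e_t'S_t+o_p(1)]$. Finally put $K_t=B_tD\Psi(\hat w_t)J^{-1/2}$. By (12), $K_t'K_t=I_k+o_p(1)$. Therefore

$$\sigma_t(\hat\theta_t)=\|D(g\circ\Psi)(\hat w_t)J^{-1/2}K_t^{-1}\|=\sigma_t[1+o_p(1)].\qquad\square$$

In the next theorem the prior need not be continuous or bounded.

**Theorem 4.2.** *Under the conditions of Theorem 4.1, let $\xi$ be any probability density on $\Theta$. For Lebesgue almost every $\theta_0$ with $\xi(\theta_0)>0$, the following hold in $P_{\theta_0}$-probability, the suprema being over Borel sets:*

(i) *$\sup_A|P_\xi^t(Z_t\in A)-\Phi_k(A)|\to0$;*

(ii) *$\sup_A|P_\xi^t(Z_t^g\in A)-\Phi_1(A)|\to0$;*

(iii) *$P_\xi^t\{2[\ell_t(\hat\theta_t)-\ell_t(\theta)]\le r\}\to P(\chi_k^2\le r)$ for every $r$.*

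**Proof.** Let $E^t$ denote posterior expectation under the uniform prior. As in Lemma 4.1(c), Lévy's theorem gives $E^t|\xi-r|\to|\xi(\vartheta)-r|$ almost surely, for all rational $r$. Hence $E^t|\xi-\xi(\theta_0)|\to0$ almost surely for almost every $\theta_0$. The density of $P_\xi^t$ with respect to the posterior for the uniform prior is $\xi/E^t\xi$. So the two posteriors merge in total variation when $\xi(\theta_0)>0$, and it suffices to treat the uniform prior. Passing to subsequences, we may also assume that the limits in Lemma 4.1(b) hold almost surely.

By Lemma 4.1(c), we may condition the posterior on $\Psi(U_t)$. The variable $z=z(\Psi^{-1}(\theta))$ then ranges over a convex set that eventually contains $\{\|z\|\le\lambda_k^{1/10}/2\}$. By (13) and Proposition 3.1(a), its density is proportional to $\exp\{-\frac12\|z+o(1)\|^2+o(1)\}$, uniformly. Dominated convergence shows that its law tends to $\Phi_k$ in total variation.

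The same is true of $f_t(z)$ whenever $f_t(0)\to0$ and $Df_t\to I_k$ uniformly on this convex set. Indeed, $f_t$ is then injective, and the change of variables formula and Scheffé's lemma apply.

From (2),

$$K_t'Z_t(\Psi(w))=\langle\Xi(\hat w_t),\,L_t(\Psi(w))-L_t(\hat\theta_t)\rangle_{\hat\theta_t}.$$

As a function of $z$, this vanishes at $z(\hat w_t)\to0$ and has derivative $I_k+o(1)$, by (12). Since $K_t$ differs from an orthogonal matrix by $o(1)$, (i) follows.

Likewise $Z_t^g$ vanishes at $z(\hat w_t)$ and has derivative $e_t'+o(1)$, by (15). Adjoining the coordinates of $z$ orthogonal to $e_t$ and applying the same argument gives (ii). Assertion (iii) follows from (13). □

The proof also shows that $d_t(\theta,\hat\theta_t)$ is bounded in posterior probability, since it is at most $C\|z\|+o_p(1)$ on $\Psi(U_t)$.

## 5. Comparison with earlier work

Weng and Tsai (2008) assume growth and consistency (L1), information continuity (L2) and a tail condition (L3). They conclude that an affine function of $\theta$ is asymptotically normal. Sweeting (1992) has a similar continuity condition, and his aid to checking the tail condition bounds $\log\lambda_{\max}(B_t)/\lambda_{\min}(B_t)$. The general theorems of Ibragimov and Has'minskii (1981) and Miller (2021) also obtain normality from a quadratic approximation in affine coordinates. Section 6.1 shows that the affine conclusion is false under (A1) and (A2). Theorem 4.2 therefore cannot be obtained by verifying the hypotheses of those results.

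In nonlinear regression, the normality theorems of Jennrich (1969) and Wu (1981) require a scalar multiple of the information to have a nonsingular limit. Wu also identified the regression form of (A2) as necessary for consistency. Antoine and Renault (2012) allow several rates in minimum distance problems, but for general nonlinear models they restrict the gap between them. Du et al. (2025) allow unbalanced information and adaptive sampling in Gaussian linear models and in bandit models, where the bending seen in Section 6.1 does not occur. Theorems 4.1 and 4.2 allow both nonlinearity and arbitrary gaps. They derive even the growth of information from (A2).

Several ideas used above have earlier sources. For normal errors, (2) gives the tangent plane coordinates underlying the distinction between intrinsic and parameter-effects curvature (Beale, 1960; Bates and Watts, 1980). Andrews and Mikusheva (2016) bound the distribution of a test statistic in terms of intrinsic curvature. Proposition 3.1 shows that in analytic models local flatness need not be assumed or estimated, outside $\mathcal E$. Lemma 3.2 is a form of a device of Denef and van den Dries (1988), and $\mathcal S(h)$ in the auxiliary Lemma 3.4 is the total sensitivity of Langberg and Schulman (2010). Charts built from flows and minors go back to Nagel et al. (1985). The orthogonal increments in Proposition 3.2 are those of linear least squares (Lai et al., 1979). The martingale step in Lemma 4.1 builds on Doob (1949).

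The present results have limitations. Those of Weng and Tsai apply to dependent data and to a specified $\theta_0$. Ours require independence and compactness, and they allow a null set that depends on the design. In particular, they do not cover Sweeting's Poisson process on an unbounded time interval. The dimension bound is proved for Theorem 4.1 only, and we give no rate of convergence.

## 6. Examples

All observations in this section are normal with unit variance, and priors are uniform.

### 6.1. A curved normal model

Let $\Theta=[-1,1]^2$ and return to the model of the Introduction. One may take

$$B_t=\begin{pmatrix}\sqrt{n_1}&0\\2\hat\theta_{t1}\sqrt{n_2}&\sqrt{n_2}\end{pmatrix},\qquad Z_t=\begin{pmatrix}\sqrt{n_1}(\theta_1-\hat\theta_{t1})\\\sqrt{n_2}(\theta_2+\theta_1^2-\hat\theta_{t2}-\hat\theta_{t1}^2)\end{pmatrix}.$$

Observed and expected information agree at an interior MLE. At every interior $\theta_0$, $Z_t$ is asymptotically standard normal both under the posterior and in repeated sampling. However,

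$$B_t(\theta-\hat\theta_t)=\Big(Z_{t1},\ Z_{t2}-\frac{\sqrt{n_2}}{n_1}Z_{t1}^2\Big)'.$$

So the posterior probability and the coverage of the usual Wald ellipsoid tend to zero. By Theorems 4.1 and 4.2, the Wald interval for any given nonconstant analytic scalar function remains valid at almost every $\theta_0$.

For this design a fixed reparametrization removes the difficulty, but in general none does. Proceed in stages. If $t_j\ge2$ observations precede stage $j$, put $n=t_j^3$. Take $n$ observations with mean $\theta_1$ and $n^3$ with mean $f_j(\theta)=\theta_2+\alpha_j\theta_1+\beta_j\theta_1^2$, where the points $(\alpha_j,\beta_j)$ are dense in $[0,1]^2$.

Consider the end of stage $j$. For $g(\theta)=\theta_1$ we have $n\sigma_t^2\to1$. So for almost every $\theta_0$, Theorem 4.2 and the remark after it show that $u=\sqrt n(\theta_1-\hat\theta_{t1})$ is asymptotically standard normal under the posterior, and that $f_j(\theta)-f_j(\hat\theta_t)=O_p(n^{-3/2})$. For any $C^2$ diffeomorphism $\varphi$ near $\theta_0$, it follows that

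$$\varphi(\theta)-\varphi(\hat\theta_t)=n^{-1/2}u\,D\varphi\,v+n^{-1}u^2\big[\tfrac12D^2\varphi(v,v)-\beta_j\partial_2\varphi\big]+o_p(n^{-1}),$$

where $v=(1,-\alpha_j-2\beta_j\hat\theta_{t1})'$ and derivatives are taken at $\hat\theta_t$. Varying $\beta$ with $v$ fixed shows that the two coefficient vectors are linearly independent at $\theta_0$ for some $(\alpha,\beta)$. Along stages approaching that point, an affine image of $\varphi(\theta)$ tends in posterior law to $(u,u^2)$. This is not a limit of normal laws.

### 6.2. The exceptional set

Let $\Theta=[-1,1]^k$. Suppose that along a sequence of times there are $n$ observations with mean $\theta_j$ for each $j$, and $n^3$ with mean $\theta_1^2$. Let $\theta_0$ be an interior point with first coordinate zero, and put $\theta_1=n^{-3/4}u$. The part of $2[\ell_t(\theta)-\ell_t(\theta_0)]$ involving $u$ is

$$2n^{-1/4}G_1u-n^{-1/2}u^2+2G_2u^2-u^4,$$

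where $G_1,G_2$ are independent standard normal variables. The likelihood ratio statistic therefore converges in law to $\chi_{k-1}^2+\max(G_2,0)^2$, with independent terms. Thus $\mathcal E$ must contain a piece of a hyperplane, and the bound $k-1$ is sharp.

### 6.3. Smooth models and sequential designs

Analyticity cannot be replaced by infinite differentiability. Let $\mathcal X=\Theta=[0,1]$, and let the observations be bivariate, with identity covariance and mean $e^{-1/x}(\cos(\theta/x),\sin(\theta/x))$, taken as zero at $x=0$. Put $\omega_j=j!$. Block $j$ contains $\lceil e^{2\omega_j}\rceil$ observations at $x=1/\omega_j$. These are equivalent to one observation with mean $(1+o(1))(\cos\omega_j\theta,\sin\omega_j\theta)$. Between blocks take one observation at $x=1$, so that (A2) holds.

Fix $r$ and an interior $\theta_0$, and observe $n$ blocks. Moving $\theta$ by $O(1/\omega_{n-r+1})$ can give the last $r$ phases any prescribed values, up to $o(1)$. Such a move changes the mean vector of all the other observations by $o(1)$ in norm. Choose the phases that best fit the last $r$ blocks. This choice is independent of the other observations, so the likelihood ratio statistic is at least $o_p(1)$ plus a sum of $r$ i.i.d. positive variables with a fixed law. Since $r$ is arbitrary, the statistic tends to infinity in probability along the block ends. So Theorem 4.1 fails at every interior $\theta_0$. Averaging over the prior shows that Theorem 4.2(iii) fails as well.

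Nor can the design be allowed to depend freely on the data. Let $\Theta=[0,1]$. If $t_j\ge2$ observations precede stage $j$, take $n=t_j^3$ observations with mean $\theta$, and let $x$ be their average, truncated to $\Theta$. Then take $n^2$ observations with mean $(\theta-x)^2$. The model is polynomial, and the accumulated information tends to infinity along every path.

Let $\theta_0$ be interior and put $u=\sqrt n(\theta-x)$. The loglikelihood of the earlier stages has Lipschitz constant $O_p(t_j)$, so it varies by $o_p(1)|u|$. Up to $o_p(1)$ in total variation, the posterior density of $u$ is therefore proportional to

$$\exp\{-\tfrac12u^2-\tfrac12(u^2-G)^2\},$$

where $G$ is $n$ times the average of the last $n^2$ observations and is bounded in probability. For bounded $G$ these densities stay away from the normal family. Hence Theorem 4.2(ii) fails for $g(\theta)=\theta$ at every interior $\theta_0$.

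## References

Andrews, I., Mikusheva, A., 2016. A geometric approach to nonlinear econometric models. Econometrica 84, 1249–1264.

Antoine, B., Renault, E., 2012. Efficient minimum distance estimation with multiple rates of convergence. J. Econometrics 170, 350–367.

Bates, D.M., Watts, D.G., 1980. Relative curvature measures of nonlinearity. J. Roy. Statist. Soc. Ser. B 42, 1–25.

Beale, E.M.L., 1960. Confidence regions in non-linear estimation. J. Roy. Statist. Soc. Ser. B 22, 41–88.

Chen, C.F., 1985. On asymptotic normality of limiting density functions with Bayesian implications. J. Roy. Statist. Soc. Ser. B 47, 540–546.

Denef, J., van den Dries, L., 1988. $p$-adic and real subanalytic sets. Ann. of Math. 128, 79–138.

Doob, J.L., 1949. Application of the theory of martingales. In: Le Calcul des Probabilités et ses Applications. CNRS, Paris, pp. 23–27.

Du, K., Nair, Y., Janson, L., 2025. Bernstein–von Mises for adaptively collected data. arXiv:2511.06639.

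Heyde, C.C., Johnstone, I.M., 1979. On asymptotic posterior normality for stochastic processes. J. Roy. Statist. Soc. Ser. B 41, 184–189.

Ibragimov, I.A., Has'minskii, R.Z., 1981. Statistical Estimation: Asymptotic Theory. Springer, New York.

Jennrich, R.I., 1969. Asymptotic properties of non-linear least squares estimators. Ann. Math. Statist. 40, 633–643.

Kakutani, S., 1948. On equivalence of infinite product measures. Ann. of Math. 49, 214–224.

Lai, T.L., Robbins, H., Wei, C.Z., 1979. Strong consistency of least squares estimates in multiple regression II. J. Multivariate Anal. 9, 343–361.

Langberg, M., Schulman, L.J., 2010. Universal ε-approximators for integrals. In: Proc. 21st ACM–SIAM Symposium on Discrete Algorithms, pp. 598–607.

Laskowski, M.C., 1992. Vapnik–Chervonenkis classes of definable sets. J. London Math. Soc. 45, 377–384.

Miller, J.W., 2021. Asymptotic normality, concentration, and coverage of generalized posteriors. J. Mach. Learn. Res. 22 (168), 1–53.

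Nagel, A., Stein, E.M., Wainger, S., 1985. Balls and metrics defined by vector fields I: basic properties. Acta Math. 155, 103–147.

Sweeting, T.J., 1992. On asymptotic posterior normality in the multiparameter case. In: Bernardo, J.M., Berger, J.O., Dawid, A.P., Smith, A.F.M. (Eds.), Bayesian Statistics 4. Oxford University Press, Oxford, pp. 825–835.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

Walker, A.M., 1969. On the asymptotic behaviour of posterior distributions. J. Roy. Statist. Soc. Ser. B 31, 80–88.

Weng, R.C., Tsai, W.-C., 2008. Asymptotic posterior normality for multiparameter problems. J. Statist. Plann. Inference 138, 4068–4080.

Wu, C.-F., 1981. Asymptotic theory of nonlinear least squares estimation. Ann. Statist. 9, 501–513.
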